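# A short convergence proof for the semi-supervised support vector machine with asymmetric squared loss

Claude

*Autonomous unpublished manuscript*

**Abstract** The Laplacian support vector machine with asymmetric squared loss (asy-LapSVM) is trained by a functional iterative method. Pei, Lin, Yang and Zhong proved that this method converges linearly from every starting vector, using the spectrum of a quotient of two matrices. We give a simpler proof, which measures the error by a sum of two squares. The theorem then follows from one chain of three inequalities, with no eigenvalues, matrix norms or change of variables. The proof covers the linear and nonlinear machines together, and an example shows that its convergence factor cannot be improved in general.

**Keywords** Support vector machine · Asymmetric squared loss · Absolute value equation · Linear convergence

**Mathematics Subject Classification** 90C20 · 90C33 · 65H10

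## 1 Introduction

The Laplacian support vector machine of Belkin et al. (2006) learns from labeled and unlabeled samples by penalizing the variation of a classifier along a graph. To reduce its sensitivity to noise, Pei et al. (2021) combined it with the asymmetric squared loss of Huang et al. (2014). Following Balasundaram and Benipal (2016), they reduced training to an absolute value equation and solved it by a fixed-point iteration. Their Theorem 1 states that, for a loss parameter $0.5<u<1$, the iterates converge linearly to the solution from any starting vector. Two routes to this theorem are available.

On the one hand, the original proof is spectral. It bounds a weighted error through the norm of $(F-\gamma I)(F+\gamma I)^{-1}$, where $F$ is the positive semi-definite matrix of the dual problem and $\gamma>0$. It then evaluates that norm from the eigenvalues of $F$.

On the other hand, the same quotient occurs in the modulus method for complementarity problems (van Bokhoven 1981; see Kumar et al. 2026 for a review) and in Peaceman–Rachford splitting (Kellogg 1969; Lions and Mercier 1979). Its norm can be bounded without eigenvalues by expanding squares and using the sign of the cross term, an idea that goes back to Minty (1962); see Ryu and Boyd (2016). On this route one bounds the quotient, obtains a contraction for transformed iterates, and transfers the estimate back to the original ones.

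In this paper, we merge these three stages into one by measuring an error vector $\boldsymbol v$ with $\|F\boldsymbol v\|^2+\gamma^2\|\boldsymbol v\|^2$. The resulting proof has the following features:

- It uses only $\boldsymbol v^TF\boldsymbol v\ge0$ and the scalar inequality $\big||a|-|b|\big|\le|a-b|$.
- It bounds the error of the actual iterates directly, and invokes no auxiliary convergence result.
- It treats both machines and every $0<u<1$ at once, with the explicit factor $|2u-1|$.

The use of the cross term is the classical idea credited above. Sums of squared primal and dual errors are also familiar as Lyapunov functions for the alternating direction method of multipliers (Boyd et al. 2011, Appendix A). Our contribution is the observation that, for this iteration, such a sum reduces the whole convergence argument to one line.

Section 2 fixes the notation. Section 3 recalls the iteration and proves the theorem. Section 4 examines the strength of the estimate and compares the proofs, and Sect. 5 concludes.

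## 2 Background

This section collects the quantities that enter the iteration. Throughout, $\|\cdot\|$ is the Euclidean norm, and $|\cdot|$ acts on vectors componentwise.

### 2.1 Asymmetric squared loss function

For $0<u<1$, the asymmetric squared loss of a residual $r$ is $ur^2$ if $r\ge0$ and $(1-u)r^2$ otherwise. Given a regularization parameter $c>0$, we abbreviate

$$
\theta=2u-1\in(-1,1),\qquad \gamma=\frac1{cu(1-u)}>0. \tag{1}
$$

### 2.2 Manifold regularization

Let $\boldsymbol x_1,\dots,\boldsymbol x_n\in R^d$ be the samples, of which the first $l$ have labels $y_j\in\{-1,1\}$. Put $D=[\boldsymbol x_1,\dots,\boldsymbol x_n]^T$, and let $Y\in R^{l\times n}$ have entries $Y_{jj}=y_j$ and zeros elsewhere. The all-ones vectors of lengths $n$ and $l$ are $\boldsymbol e$ and $\boldsymbol e_l$. The graph Laplacian $L$ and the kernel Gram matrix $K$ are symmetric positive semi-definite $n\times n$ matrices, and $\lambda\ge0$ is the weight of the graph penalty.

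## 3 Convergence of the functional iterative method

We first recall the equation and the iteration of Pei et al. (2021) in the linear and nonlinear cases. We then prove one theorem for both.

### 3.1 Linear asy-LapSVM

The matrix $H=I+\lambda D^TLD$ is positive definite, and the dual matrix is

$$
F=Y(DH^{-1}D^T+\boldsymbol e\boldsymbol e^T)Y^T. \tag{2}
$$

For any $\boldsymbol v\in R^l$, setting $\boldsymbol w=H^{-1}D^TY^T\boldsymbol v$ gives

$$
\boldsymbol v^TF\boldsymbol v=\boldsymbol w^TH\boldsymbol w+(\boldsymbol e^TY^T\boldsymbol v)^2\ge0. \tag{3}
$$

The absolute value equation and the iteration are, respectively,

$$
(F+\gamma I)\boldsymbol\alpha=\boldsymbol e_l+\theta\,\big|(F-\gamma I)\boldsymbol\alpha-\boldsymbol e_l\big|, \tag{4}
$$

$$
(F+\gamma I)\boldsymbol\alpha^{i+1}=\boldsymbol e_l+\theta\,\big|(F-\gamma I)\boldsymbol\alpha^{i}-\boldsymbol e_l\big|,\qquad i=0,1,2,\dots. \tag{5}
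$$

These are Eqs. (27) and (28) of Pei et al. (2021). By (3), $F+\gamma I$ is positive definite, so the iterates are well defined.

### 3.2 Nonlinear asy-LapSVM

Here $H=K+\lambda KLK$. As in Pei et al. (2021), a term $\epsilon I$ with $\epsilon>0$ is added when needed, so that $H$ is positive definite. The dual matrix, which they call $F_2$, is

$$
F=Y(KH^{-1}K+\boldsymbol e\boldsymbol e^T)Y^T. \tag{6}
$$

Relation (3) holds again, now with $\boldsymbol w=H^{-1}KY^T\boldsymbol v$. For this matrix, (4) and (5) are their Eqs. (46) and (47). Their theorem is the nonlinear case of the following one with $0.5<u<1$.

**Theorem 1** *Let $0<u<1$, and let $F\in R^{l\times l}$ satisfy $\boldsymbol v^TF\boldsymbol v\ge0$ for all $\boldsymbol v$. Let $\boldsymbol\alpha$ solve (4), let $\boldsymbol\alpha^i$ be generated by (5) from any $\boldsymbol\alpha^0\in R^l$, and put*

$$
E_i=\|F(\boldsymbol\alpha^i-\boldsymbol\alpha)\|^2+\gamma^2\|\boldsymbol\alpha^i-\boldsymbol\alpha\|^2 .
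$$

*Then $\boldsymbol\alpha^i$ converges linearly to $\boldsymbol\alpha$. Specifically, for every $i\ge0$,*

$$
E_{i+1}\le\theta^2E_i\qquad\text{and}\qquad\|\boldsymbol\alpha^i-\boldsymbol\alpha\|\le\frac{\sqrt{E_0}}{\gamma}\,|2u-1|^i. \tag{7}
$$

**Proof** The vectors $\boldsymbol s_i=F(\boldsymbol\alpha^i-\boldsymbol\alpha)$ and $\boldsymbol t_i=\gamma(\boldsymbol\alpha^i-\boldsymbol\alpha)$ satisfy $\boldsymbol s_i^T\boldsymbol t_i\ge0$ and $\|\boldsymbol s_i\pm\boldsymbol t_i\|^2=E_i\pm2\boldsymbol s_i^T\boldsymbol t_i$. This gives the two outer inequalities in

$$
E_{i+1}\;\le\;\|\boldsymbol s_{i+1}+\boldsymbol t_{i+1}\|^2\;\le\;\theta^2\|\boldsymbol s_i-\boldsymbol t_i\|^2\;\le\;\theta^2E_i. \tag{8}
$$

For the middle one, subtract (4) from (5) and apply $\big||a|-|b|\big|\le|a-b|$ in each coordinate. Hence $\gamma^2\|\boldsymbol\alpha^i-\boldsymbol\alpha\|^2\le E_i\le\theta^{2i}E_0$. □

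## 4 Examples and discussions

The proof is now complete. This section shows that nothing in the original theorem has been lost, and identifies the steps that have been removed.

### 4.1 Effect of the parameter *u*

For $0.5<u<1$, the factor $2u-1$ in (7) cannot be lowered without further assumptions on the data. Take the linear machine with two labeled samples, both at the origin, with opposite labels. Then $YD=0$, so

$$
F=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad F\boldsymbol e_l=\boldsymbol 0. \tag{9}
$$

Starting from $\boldsymbol\alpha^0=\boldsymbol 0$, the iterates are $\boldsymbol\alpha^i=a_i\boldsymbol e_l$, where $a_i\ge0$ and $\gamma a_{i+1}=1+\theta(\gamma a_i+1)$. Therefore

$$
\boldsymbol\alpha=\frac{1+\theta}{\gamma(1-\theta)}\,\boldsymbol e_l,\qquad \boldsymbol\alpha^i-\boldsymbol\alpha=-(2u-1)^i\boldsymbol\alpha .
$$

### 4.2 Analysis of the convergence statement

*Meaning of the linear rate.* Like the original proof, Theorem 1 gives a contraction at every step in a norm adapted to $F$, and hence geometric decay in the Euclidean norm. The Euclidean error itself need not decrease at every step. In example (9), take $u=3/4$ and $c=16$, so that $\theta=1/2$, $\gamma=1/3$ and $\boldsymbol\alpha=(9,9)^T$. For $\boldsymbol\alpha^0=(21,-3)^T$, the right side of (5) is $(9,13)^T$, and

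$$
\boldsymbol\alpha^0-\boldsymbol\alpha=12\,(1,-1)^T,\qquad \boldsymbol\alpha^1-\boldsymbol\alpha=24\,(1,1)^T-\tfrac67\,(1,-1)^T .
$$

The Euclidean error more than doubles, so the first term of $E_i$ cannot be omitted.

*The spectral factor.* The proof of Pei et al. (2021), though not their statement, contains the data-dependent factor $|\theta|\delta$. Here $\delta=\max_j|q_j-\gamma|/(q_j+\gamma)\le1$, and the $q_j$ are the eigenvalues of the symmetric matrix $F$. This refinement remains available. In an orthonormal eigenbasis one sees that $\|\boldsymbol s_i-\boldsymbol t_i\|\le\delta\|\boldsymbol s_i+\boldsymbol t_i\|$, so the middle inequality of (8) yields their estimate

$$
\|\boldsymbol s_{i+1}+\boldsymbol t_{i+1}\|\le|\theta|\,\delta\,\|\boldsymbol s_i+\boldsymbol t_i\|.
$$

The two factors coincide whenever $F$ is singular, as it always is for the linear machine with $l>d+1$.

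*Existence and uniqueness.* Both theorems take the solution as given, but (8) also supplies it. The same argument applies when $\boldsymbol\alpha^i-\boldsymbol\alpha$ is replaced by $\boldsymbol\alpha^{i+1}-\boldsymbol\alpha^i$ and consecutive instances of (5) are subtracted. These differences therefore decay geometrically, so the iterates converge, and their limit solves (4) by continuity. Any other solution is a constant sequence of iterates, and so equals this limit by (7).

### 4.3 Comparison with earlier proofs

The simplest alternative that we know is the standard splitting argument, specialized to (5). Put $C=(F-\gamma I)(F+\gamma I)^{-1}$ and $\boldsymbol z^i=(F+\gamma I)\boldsymbol\alpha^i$. The argument has three stages:

1. Show that $\|C\|\le1$, using $\|(F+\gamma I)\boldsymbol v\|^2-\|(F-\gamma I)\boldsymbol v\|^2=4\gamma\,\boldsymbol v^TF\boldsymbol v$.
2. Deduce that $\boldsymbol z\mapsto\boldsymbol e_l+\theta|C\boldsymbol z-\boldsymbol e_l|$ is a contraction.
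3. Return from $\boldsymbol z^i$ to $\boldsymbol\alpha^i$ through a bound on $(F+\gamma I)^{-1}$.

The same pattern appears, for smooth strongly convex problems, in Theorem 1, Theorem 2 and Corollary 1 of Giselsson and Boyd (2017). The original proof also follows it, with eigenvalues in the first stage and the third stage left implicit. Table 1 lists what each proof needs.

**Table 1** Ingredients of the three proofs

| Ingredient | Pei et al. (2021) | Splitting argument | This paper |
|---|---|---|---|
| Positive semi-definiteness of $F$ | Yes | Yes | Yes |
| Scalar triangle inequality | Yes | Yes | Yes |
| Symmetry and eigenvalues of $F$ | Yes | No | No |
| The quotient $C$ and a bound on its norm | Yes | Yes | No |
| Separate return from the transformed error | Yes (implicit) | Yes | No |

The saving comes from the choice of $E_i$. It is the mean of $\|\boldsymbol s_i-\boldsymbol t_i\|^2$ and $\|\boldsymbol s_i+\boldsymbol t_i\|^2$, so it lies between them and links each step to the next without the matrix $C$. It also contains $\gamma^2\|\boldsymbol\alpha^i-\boldsymbol\alpha\|^2$ as a summand, so the desired bound can be read off at once. The gain over the splitting argument is smaller than the gain over the original proof, since that argument already rests on the sign of the same cross term.

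## 5 Conclusion

The global linear convergence of the functional iterative method for asy-LapSVM follows from the single chain (8). The proof is self-contained, applies to both machines, and gives the best factor that holds for all data when $0.5<u<1$.

The estimate concerns exact iterations with a fixed matrix $F$. We have not considered inexact linear solves or data that change during training.
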